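\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Var}{Var}

\title{Merge and Reduce Is Universal: Robust Space, Deterministic Space\\ and Sample Complexity Coincide for Lipschitz Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Hassidim, Matias, Schain, Silwal and Zhou showed that sampling and merge and reduce remain correct against an adversary who sees all past coin tosses. We ask whether any other method can do better, and answer the question for every statistic of the stream's empirical distribution that is Lipschitz in total variation. Up to polylogarithmic factors and a constant factor in the error, four quantities are equal: the space needed against such an adversary, the product of passes and space needed by a deterministic algorithm, the size of a deterministic merge and reduce summary, and the number of independent samples needed to estimate the statistic.

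The equivalence rests on two theorems. First, a deterministic $p$-pass algorithm with $S$ bits, for \emph{any} problem about the empirical distribution, can be replaced by one pass of merge and reduce storing $\tilde O(pS)$ items. The answer is correct for the input with an arbitrarily small constant fraction of its mass moved. For numerical problems, robust randomized algorithms can be replaced in the same way. Second, if some estimator approximates a Lipschitz statistic from $Q$ samples, then its value on $O(Q\log Q)$ samples has at most about twice the error. The logarithm is necessary. As an application, deterministic and robust algorithms need linear space to beat the trivial approximation ratio for any Max-CSP with satisfiable predicates.
\end{abstract}

\section{Introduction}
A streaming algorithm is often used in a loop, where its answers influence the data that it sees next. Guarantees proved for a fixed input then no longer apply, and one asks for adversarial robustness.

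Braverman, Hassidim, Matias, Schain, Silwal and Zhou~\cite{BHM} observed that two standard tools, importance sampling and merge and reduce, are robust because they toss fresh coins at each step. They need no secrets, so the adversary may see their entire memory. That work gives sufficient conditions for robustness. It leaves open whether other algorithms could achieve the same robustness in much less space, whether the fresh coins are needed, and what determines the space that a problem requires.

We study these questions for insertion-only streams of at most $m$ items from a universe $U$ of size $N\ge2$. The \emph{empirical distribution} $\mu_B$ of a sequence $B$ gives each item its relative frequency. A \emph{problem} assigns a nonempty set $V(\mu)$ of valid answers to each distribution $\mu$ on $U$. It is \emph{numerical} if every $V(\mu)$ is an interval of real numbers. An algorithm with $S\ge 1$ bits has at most $2^S$ states, and round $t$ of the game is as follows.
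\begin{enumerate}
\item The adversary looks at the history, including the current state, and chooses $u_t\in U$.
\item The algorithm moves to a new state, using $t$, $u_t$, its old state and fresh coins.
\item The algorithm gives an answer, using $t$, its new state and fresh coins.
\end{enumerate}
The algorithm is \emph{white-box robust}~\cite{ABJ} if, for each $t\le m$ and each adversary, the $t$-th answer is valid for the empirical distribution of $u_1,\dots,u_t$ with probability at least $2/3$. Neither player is computationally bounded, and only memory kept between rounds is counted.

\paragraph{Related Works.}
Ben-Eliezer and Yogev~\cite{BY} and Alon et al.~\cite{ABD} determined when a uniform sample of an adaptive stream preserves the densities of a given family of sets. The importance sampling bounds of~\cite{BHM} were improved in~\cite{KS,GKP}; see~\cite{WZ} for a survey. These works analyze particular samplers, for quantities that are sums over the stream.

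Ajtai et al.~\cite{ABJ} derived white-box lower bounds from deterministic two-party communication. Chakrabarti and Kale~\cite{CK} used many parties to prove deterministic lower bounds for frequency moments at large approximation factors. Efremenko, Kol, Saxena and Zhang~\cite{EKSZ} proved a linear white-box lower bound for moments at every constant factor. They also give a derandomization for total functions and a separation of white-box from deterministic computation in general. Similarly, Feldman et al.~\cite{FMS} showed that deterministic one-pass algorithms can be made mergeable for symmetric total functions, but not for promise problems. Approximation problems fall outside both positive results. With deletions, the known universal form of a randomized algorithm is a linear sketch~\cite{LNW}.

In statistics, the best estimators of entropy and of distance to uniformity save a logarithmic factor in sample size over the plug-in estimator~\cite{VV,WY,JVHW}. Lower bounds showing that no more can be saved were carried over to Wasserstein distances by Niles-Weed and Rigollet~\cite{NR}, and related bounds for distribution-free testing are in~\cite{BFH}. We know of no earlier theorem covering all Lipschitz statistics. Blanc and Valiant~\cite{BV} related adaptive and oblivious corruption of a sample, with polynomial overhead.

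\subsection{Our Contributions}
We show that a small-space algorithm implicitly defines a small family of subsets of $U$, and that approximating the densities of these sets is enough to solve its problem. Merge and reduce maintains such densities deterministically. The price is a small perturbation of the input. With $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1$, let
\[
V^\eta(\mu)=\bigcup_{\nu:\ \TV(\mu,\nu)\le\eta}V(\nu).
\]
For numerical problems we take the convex hull of this union. Throughout, $\eta\in(0,1/2)$ and $C$ is a sufficiently large absolute constant.

Our result also covers \emph{nondeterministic} one-pass algorithms. Such an algorithm may have several initial states and several permitted moves at each step. For each stream length, some states are accepting and are labeled with answers. Every stream must have an accepting run, and every accepting run must give a valid answer. A deterministic $p$-pass algorithm with $S$ bits yields a nondeterministic one with $2pS$ bits: guess the state in which each pass starts, run the passes in parallel, and check the guesses at the end.

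\begin{theorem}[Merge and reduce is universal]\label{thm:universal}
Let $m\ge CN/\eta^2$. Suppose that $V$ has a nondeterministic algorithm with $S$ bits, or that $V$ is numerical and has a white-box robust algorithm with $S$ bits. Then at all times an answer in $V^\eta(\mu)$, where $\mu$ is the current empirical distribution, can be computed from either of the following.
\begin{enumerate}
\item A deterministic, mergeable summary of $O(\eta^{-4}S\log N\log^3m)$ weighted stream items.
\item A reservoir sample of $O(\eta^{-4}S\log N+\eta^{-2}\log(m/\delta))$ items, with probability $1-\delta$ against any white-box adversary.
\end{enumerate}
\end{theorem}

A \emph{Lipschitz statistic} is a function $f$ from distributions on $U$ to $[0,1]$ with $|f(\mu)-f(\nu)|\le\TV(\mu,\nu)$. Examples are the optimal average cost in clustering or regression with losses in $[0,1]$, the error of the best classifier in a class, the value of a constraint satisfaction problem, and the transportation distance to a fixed distribution in a space of diameter one. Estimating $f$ with error $\eps$ is the problem $V(\mu)=[f(\mu)-\eps,f(\mu)+\eps]$. Theorem~\ref{thm:universal} removes coins or extra passes while raising the error only to $\eps+\eta$.

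For these problems we can also say what the common complexity is. Let $Q_f(\eps)\ge1$ be the least number of independent samples from an arbitrary $\mu$ with which some estimator finds $f(\mu)$ to within $\eps$ with probability $2/3$.

\begin{theorem}[Robust space is sample complexity]\label{thm:equiv}
Let $f$ be a Lipschitz statistic, $\eps>0$ and $m\ge CN/\eta^2$. Let $X_f(\eps)$ be any one of the following costs of estimating $f$ with error $\eps$: white-box robust space, nondeterministic space, passes times space for deterministic algorithms, or the number of bits in a deterministic mergeable summary. Then
\[
Q_f(\eps+\eta)\le O(\eta^{-2})\cdot X_f(\eps)
\qquad\text{and}\qquad
X_f(2\eps+\eta)\le O(\eta^{-4}\log^2N\log^4m)\cdot Q_f(\eps).
\]
\end{theorem}

The second inequality starts from an arbitrary estimator, which may be very sensitive to single samples. We show that it can be replaced by the plug-in estimator. This also gives an adversarial law of large numbers for nonlinear statistics.

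\begin{theorem}[The plug-in estimator is nearly optimal]\label{thm:plugin}
Let $f$ be a Lipschitz statistic and $Q=Q_f(\eps)$.
\begin{enumerate}
\item If $K\ge C\eta^{-2}Q\log(Q/\eta)$, then $\E_{B\sim\mu^K}|f(\mu_B)-f(\mu)|\le2\eps+\eta$ for every $\mu$.
\item A reservoir of $O(\eta^{-4}Q\log(Q/\eta)\log N+\eta^{-2}\log(m/\delta))$ items has the following property with probability $1-\delta$ against any white-box adversary. At all times, the values of $f$ on the reservoir and on the stream differ by at most $4\eps+\eta$.
\end{enumerate}
\end{theorem}

In the first part, neither the factor $\log Q$ nor the factor $2$ can be improved (Section~\ref{sec:est}). Figure~\ref{fig:summary} lists our conversions.

\begin{figure}[ht]
\centering
\begin{tabular}{l|l|l|l}
Given, with error $\eps$ & Obtained & Items & Error\\\hline\hline
White-box robust, $S$ bits & Deterministic merge and reduce & $\tilde O(S)$ & $\eps+\eta$\\
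Deterministic, $p$ passes, $S$ bits & Deterministic merge and reduce & $\tilde O(pS)$ & $\eps+\eta$\\
Either of the above & Estimator from samples & $O(pS)$ & $\eps+\eta$\\\hline
Any estimator, $Q$ samples & Plug-in estimator & $O(Q\log Q)$ & $2\eps+\eta$\\
Any estimator, $Q$ samples & Deterministic merge and reduce & $\tilde O(Q)$ & $2\eps+\eta$\\\hline
\end{tabular}
\caption{Conversions for a Lipschitz statistic at constant $\eta$, with $p=1$ for robust algorithms. The notation $\tilde O$ hides powers of $\log N$ and $\log m$.}
\label{fig:summary}
\end{figure}

Finally, we apply these tools to constraint satisfaction. Fix a finite family of predicates over a finite alphabet, each having a satisfying assignment. A constraint applies a predicate to distinct variables, and constraints may repeat. The value $\val$ of an instance is the largest fraction of its constraints that can be satisfied at once. The \emph{trivial ratio} $\rho$ is the infimum of $\val$ over all instances.

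\begin{theorem}[Approximation resistance]\label{thm:csp}
Fix $r\in(\rho,1]$. Consider algorithms that output a number in $[r\cdot\val,\val]$ on streams of $O(n)$ constraints on $n$ variables. A white-box robust algorithm needs $\Omega(n)$ bits, and a deterministic $p$-pass algorithm needs $\Omega(n/p)$ bits. The constants depend only on $r$ and the predicates.
\end{theorem}

For instance, Max-DICUT has $\rho=1/4$. With hidden randomness, one pass and logarithmic space achieve any ratio below $4/9$~\cite{CGV}.

\paragraph{Sketching vs Sampling Algorithms.}
For a Lipschitz statistic, an algorithm for fixed streams can be made robust to an adversary who sees only its answers, by sketch switching~\cite{BJWY}. One consults a new independent copy each time the stream grows by a factor $1+\eta$. Such algorithms can use far less space than $Q_f$. For example, distance to uniformity has a polylogarithmic sketch~\cite{Indyk} but needs $\Omega(N/\log N)$ samples~\cite{VV}. Theorem~\ref{thm:equiv} shows that, for Lipschitz statistics, any advantage of sketching over sampling beyond polylogarithmic factors depends on keeping the sketch secret.

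\section{Merge and Reduce}\label{sec:mr}
We first describe what merge and reduce can maintain, and then show that this controls a large class of nonlinear functions. Proofs are in the appendices.

\begin{definition}[Approximation]
Let $\calR$ be a family of subsets of $U$. A distribution $\nu$ is a \emph{$\gamma$-approximation} of $\mu$ for $\calR$ if $|\mu(A)-\nu(A)|\le\gamma$ for all $A\in\calR$.
\end{definition}

Algorithm~\ref{alg:mr} is the classical halving construction~\cite{CM,BCEG,ACH}. A summary consists of buffers $Z_0,Z_1,\dots$, and an item in $Z_i$ has weight $2^i$. It represents the distribution proportional to these weights. To insert an item, merge with the summary that holds only this item, in $Z_0$.

\begin{algorithm}[ht]
\caption{Merging two summaries for a set system $\calR$}\label{alg:mr}
\begin{algorithmic}[1]
\State $k\gets\lceil\gamma^{-2}(\log_2m)^2\ln(4|\calR|)\rceil$ and $\beta\gets\sqrt{2k\ln(4|\calR|)}$
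\State Combine the buffers of the two summaries level by level
\While{some $Z_i$ holds at least $2k$ items}
\State Remove $2k$ items from $Z_i$
\State Split them into two halves whose counts in each $A\in\calR$ differ by at most $\beta$
\State Add one half to $Z_{i+1}$ and discard the other
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mr}
After any sequence of merges involving at most $m$ items, Algorithm~\ref{alg:mr} stores $O(\gamma^{-2}\log(2|\calR|)\log^3m)$ items and represents a $\gamma$-approximation of their empirical distribution for $\calR$.
\end{lemma}

For reservoir sampling we use the main theorem of~\cite{BY}, with a union bound over time.

\begin{lemma}[Ben-Eliezer and Yogev~\cite{BY}]\label{lem:by}
Against any adversary who sees the sample, a reservoir of $O(\gamma^{-2}\log(m|\calR|/\delta))$ items is, with probability $1-\delta$, a $\gamma$-approximation of the stream for $\calR$ at all times $t\le m$.
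\end{lemma}

For $B,B'\in U^K$, let $d(B,B')$ be the fraction of positions in which they differ. Call $\varphi:U^K\to\mathbb R$ \emph{stable} if $|\varphi(B)-\varphi(B')|\le d(B,B')$ for all $B,B'$. Since $\TV(\mu_B,\mu_{B'})\le d(B,B')$, the plug-in estimator of a Lipschitz statistic is stable. So is the distance $d(B,G)$ to a nonempty set $G\subseteq U^K$.

\begin{lemma}[Linearization]\label{lem:linear}
For every stable $\varphi:U^K\to\mathbb R$ there is a set system $\calR_\varphi$ of size at most $KN^K$ such that
\[
\Big|\E_{B\sim\mu^K}\varphi(B)-\E_{B\sim\nu^K}\varphi(B)\Big|\le\gamma
\]
whenever $\nu$ is a $\gamma$-approximation of $\mu$ for $\calR_\varphi$.
\end{lemma}

The required accuracy $\gamma$ does not depend on $K$. This is why our summaries have nearly linear size. It remains to extract stable functions from algorithms and from estimators.

\section{From Streaming Algorithms to Set Systems}\label{sec:alg}
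Theorem~\ref{thm:universal} follows from Lemmas~\ref{lem:mr} and~\ref{lem:by} and the first part of the next statement.

\begin{theorem}\label{thm:structure}
Under the hypotheses of Theorem~\ref{thm:universal}, the following hold with $\gamma=\eta/30$.
\begin{enumerate}
\item There are a set system $\calR$ with $\log|\calR|=O(\eta^{-2}S\log N)$ and a map $\Dec$ such that $\Dec(\nu)\in V^\eta(\mu)$ whenever $\nu$ is a $\gamma$-approximation of $\mu$ for $\calR$.
\item There are $K=O(S/\eta^2)$ and a function $h$ on $U^K$ such that $h(B)\in V(\mu_B)$ for all $B$, and $\Pr_{B\sim\mu^K}[h(B)\in V^\eta(\mu)]\ge3/4$ for all $\mu$.
\end{enumerate}
\end{theorem}

The case $S\ge N$ is easy, so assume $S<N$ in the rest of this section. Set
\[
K=\lceil(S+3)/\gamma^2\rceil,\qquad L=\lceil N/(\gamma^2K)\rceil .
\]
Then $KL\le K+N/\gamma^2\le m$. The \emph{replay} of $B\in U^K$ is the stream made of $L$ copies of $B$. In the nondeterministic case, fix one accepting run on each replay and let $h(B)$ be its answer. In the white-box case, let $h(B)$ be a median of the answer on the replay of $B$.

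A replay has at most $K$ distinct items, so it may be very far from $\mu$ even when $B\sim\mu^K$. However, the state between two copies of $B$ says little about $B$. We can therefore redraw $B$ after each copy, conditioned on that state. This preserves the law of the state at every boundary, while the stream as a whole comes close to $\mu$. The idea of splicing runs on repeated inputs appears in the strong fooling sets of~\cite{CK}. Matching the marginals of a process by conditioning on its current state goes back to Gy\"ongy~\cite{Gyongy}. We need a version that allows the sample to be corrupted first.

\begin{lemma}[Splicing]\label{lem:splice}
Let $B,B'\in U^K$ be jointly distributed with $B\sim\mu^K$. There is a random pair $(a,\nu)$ such that:
\begin{enumerate}
\item $a$ has the law of the algorithm's answer on the replay of $B'$;
\item $\E\TV(\nu,\mu)\le\E d(B,B')+2\gamma$;
\item $a\in V(\nu)$, always in the nondeterministic case and with probability at least $2/3$ in the white-box case.
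\end{enumerate}
\end{lemma}

For nonempty $G\subseteq U^K$, write $D_G(\mu)=\E_{B\sim\mu^K}d(B,G)$. Moving $B$ to a nearest point of $G$ gives the second part of the next lemma.

\begin{lemma}\label{lem:sets}
Let $G\subseteq U^K$ be nonempty.
\begin{enumerate}
\item If $\mu^K(G)\ge2^{-S-3}$, then $D_G(\mu)\le\gamma$.
\item Suppose $D_G(\mu)\le2\gamma$. In the nondeterministic case, $h(B)\in V^\eta(\mu)$ for some $B\in G$. In the white-box case, $V^\eta(\mu)$ contains a number at least $\min_Gh$ and a number at most $\max_Gh$.
\end{enumerate}
\end{lemma}

The decoder is Algorithm~\ref{alg:dec}. The samples that support its answer are likely under $\nu^K$, although they may be very unlikely under $\mu^K$. What passes from $\nu$ to $\mu$, by Lemma~\ref{lem:linear}, is the expected \emph{distance} to these samples. By Lemma~\ref{lem:sets}, that is enough.

\begin{algorithm}[ht]
\caption{The decoder $\Dec(\nu)$}\label{alg:dec}
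\begin{algorithmic}[1]
\State Compute the law of $h(B)$ for $B\sim\nu^K$
\State In the nondeterministic case, return a most likely value
\State In the white-box case, return a median that lies in the range of $h$
\end{algorithmic}
\end{algorithm}

\section{From Estimators to Set Systems}\label{sec:est}
To prove Theorem~\ref{thm:plugin}, we would like to say that $Q$ samples cannot distinguish $\mu$ from $\mu_B$, where $B\sim\mu^K$. This is false for $K\ll Q^2$, since samples from $\mu_B$ contain about $Q^2/K$ extra collisions. But $f$ is Lipschitz, so we may add a little mass to each distribution. We add it in random atoms drawn from $\mu$, with sizes chosen so that collisions of all orders occur at almost the same rates on both sides. This adapts the moment matching method of~\cite{RRSS,VV,WY}. Because the atoms are drawn from $\mu$ itself, no symmetry or additivity of $f$ is needed. A random placement of atoms is also used in~\cite{NR}.

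A \emph{Poisson sample} from a measure $\omega$ on $U$ contains $\Poi(\omega(u))$ copies of each $u$, independently. For $j\ge1$ let
\[
c_j(\lambda)=e^{-\lambda}\lambda^{j-1}/j!,\qquad c(\lambda)=(c_1(\lambda),c_2(\lambda),\dots).
\]
Per unit of mass, $c_j(\lambda)$ is the rate at which atoms of size $\lambda$ produce exactly $j$ copies.

\begin{lemma}\label{lem:moments}
Let $\ell\ge1$ be an integer, $\gamma\in(0,1)$ and $0<\lambda_0\le\gamma/(22\ell)$. There are finitely many $\lambda_1,\lambda_2,\ldots\ge0$ and real $b_1,b_2,\dots$ with $\sum_i|b_i|\le\gamma$ and
\[
\Big\|c(0)-c(\lambda_0)-\sum_{i\ge1}b_ic(\lambda_i)\Big\|_1\le3\cdot2^{-\ell}.
\]
\end{lemma}

\begin{lemma}[Indistinguishable perturbations]\label{lem:perturb}
Let $\gamma\in(0,1)$, $M\ge1/\gamma$ and $K\ge22(M/\gamma)\lceil\log_2(3M/\gamma)\rceil$. For each $\mu$ there are random measures $\omega_0,\omega_1$, jointly distributed with $B\sim\mu^K$, such that
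\[
\E\|\omega_0/M-\mu\|_1\le\gamma,\qquad\E\|\omega_1/M-\mu_B\|_1\le2\gamma,
\]
and the unconditional laws of Poisson samples from $\omega_0$ and from $\omega_1$ are within total variation distance $\gamma$.
\end{lemma}

An estimator behaves almost identically on the two sides, so $f(\mu_B)$ and $f(\mu)$ differ by about twice its error at most. Applying Lemma~\ref{lem:linear} to the plug-in estimator then gives the remaining claims of Theorems~\ref{thm:equiv} and~\ref{thm:plugin}.

To see that the first part of Theorem~\ref{thm:plugin} is tight, let $f$ be the distance to the uniform distribution. For constant $\eps$ we have $Q_f(\eps)=O(N/\log N)$~\cite{VV}. Yet $f(\mu_B)\ge1-K/N$ even when $\mu$ is uniform, so the factor $\log Q$ is needed. The statistic $\min(f,2\eps)$ is estimated with error $\eps$ by a constant. Its plug-in estimator has error $2\eps$ at the uniform distribution whenever $K\le(1-2\eps)N$, so the factor $2$ is needed.

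\section{Applications and Limits}\label{sec:apps}
\paragraph{Constraint satisfaction.}
By the second part of Theorem~\ref{thm:structure}, an algorithm with $S$ bits forces an input and a random sample of $O(S)$ of its items to nearly share a valid answer. Take many disjoint copies of an instance of value close to $\rho$. A sample of $o(n)$ constraints rarely meets a copy twice, so its value is close to $1$. This gives Theorem~\ref{thm:csp}.

\paragraph{Importance sampling.}
Our results extend to sampling by fixed importance scores. Let the scores $s_u$ and their upper bound $W$ be powers of two with $1\le s_u\le W$. Let $F$ be a positively homogeneous function on $\mathbb R_{\ge0}^U$ with
\[
|F(x)-F(x')|\le\tfrac12\sum_us_u|x_u-x'_u|,
\]
and put $\Gamma(x)=\sum_us_ux_u$. An example is the squared Frobenius error of the best rank-$k$ approximation of an integer matrix with row multiplicities $x$, where $s_u$ is twice the squared row norm, rounded up to a power of two.

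Up to an additive constant, $f(\mu)=F((\mu(u)/s_u)_u)$ is a Lipschitz statistic. Also $F(x)=\Gamma(x)f(\mu)$ for the importance sampling distribution $\mu(u)=s_ux_u/\Gamma(x)$. Replacing each arrival $u$ by $s_u$ copies, and keeping a counter for $\Gamma$, reduces estimating $F$ with error $\eps\Gamma$ to estimating $f$ with error $\eps$. Replacing it by $W/s_u$ copies gives the reverse reduction. Each lengthens the stream by a factor of at most $W$. So for $m\ge CWN/\eta^2$, the robust space needed for $F$ matches the number of importance samples needed, in the sense of Theorem~\ref{thm:equiv}.

\paragraph{Limits.}
The perturbation in Theorem~\ref{thm:universal} cannot be dropped, since a second pass helps polynomially in finding an exact median~\cite{MP}. The restriction of its white-box case to numerical problems cannot be dropped either.

\begin{proposition}\label{prop:search}
For infinitely many $N$ there is a problem $V$ that has a white-box robust algorithm with a single state, while every nondeterministic algorithm for $V^{1/20}$ on streams of length $O(N)$ needs $\Omega(\sqrt N)$ bits.
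\end{proposition}

Our conversions are not time efficient. They also do not characterize relative error problems whose importance scores depend on the data. We leave these questions open, as well as whether the factor $2$ in Theorem~\ref{thm:equiv} is necessary.

\appendix
\section{Missing Proofs from Section~\ref{sec:mr}}
\begin{proof}[Proof of Lemma~\ref{lem:mr}]
We first check that the required split exists. Pair the $2k$ items and send a random member of each pair to each half. By Hoeffding's inequality, the two counts in a fixed $A$ differ by more than $\beta$ with probability at most $2e^{-\beta^2/(2k)}=1/(2|\calR|)$. A union bound shows that some split works for all $A\in\calR$.

Suppose that $t\le m$ items are summarized. A halving at level $i$ preserves the total weight and changes the weight of each $A\in\calR$ by at most $2^i\beta$. Over all merges, at most $t/2^i$ items enter level $i$, so this level has at most $t/(2^{i+1}k)$ halvings. At most $\log_2m$ levels have any halving. The total change in the weight of $A$ is therefore at most $t\beta\log_2m/(2k)\le\gamma t$. Each of the $O(\log m)$ buffers holds fewer than $2k$ items after a merge.
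\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $i\in[K]$ and $b\in U^{K-1}$, let $g_{i,b}(u)$ be the value of $\varphi$ on $b$ with $u$ inserted at position $i$. Let $\calR_\varphi$ consist of the sets $\{u:g_{i,b}(u)\ge g_{i,b}(v)\}$ for all $i$, $b$ and $v\in U$. There are at most $KN^K$ of them.

By stability, each $g=g_{i,b}$ has $\max g-\min g\le1/K$. Hence
\[
|\E_\mu g-\E_\nu g|=\Big|\int_{\min g}^{\max g}\big(\mu(g\ge\theta)-\nu(g\ge\theta)\big)\,d\theta\Big|\le\frac\gamma K .
\]
Change the law of the coordinates from $\mu$ to $\nu$ one at a time. The $i$-th change alters the expectation of $\varphi$ by an average over $b$ of such differences. Summing over $i$ proves the lemma.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:alg}}
For $B\sim\mu^K$ we have $\Var(\mu_B(u))\le\mu(u)/K$. By Cauchy--Schwarz,
\begin{equation}\label{eq:learn}
\E\TV(\mu_B,\mu)\le\tfrac12\sqrt{N/K}.
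\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
In the \emph{replay experiment}, draw $(B,B')$ and run the algorithm on the replay of $B'$. Use the fixed accepting run in the nondeterministic case and independent coins in the white-box case. Let $\tau_j$ be the state after $j$ copies of $B'$, for $0\le j\le L$.

In the \emph{spliced experiment}, draw $\sigma_0$ from the law of $\tau_0$. Then, for $j=1,\dots,L$, use new randomness to do the following.
\begin{enumerate}
\item[(i)] Draw $(B_j,B'_j)$ from the law of $(B,B')$ given $\tau_{j-1}=\sigma_{j-1}$.
\item[(ii)] Draw $\sigma_j$ from the law of $\tau_j$ given $(\tau_{j-1},B,B')=(\sigma_{j-1},B_j,B'_j)$.
\end{enumerate}
By induction, $(\sigma_{j-1},B_j,B'_j,\sigma_j)$ has the same law as $(\tau_{j-1},B,B',\tau_j)$. In particular, every conditioning is on an event of positive probability. Let $a$ be the answer given in state $\sigma_L$ at time $KL$. Let $\nu$ be the empirical distribution of the stream $B'_1B'_2\cdots B'_L$. The first claim holds because $\sigma_L$ and $\tau_L$ have the same law.

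We next prove the third claim. In the nondeterministic case, $\sigma_0$ is initial and $\sigma_L$ is accepting. Moreover, $\sigma_j$ can be reached from $\sigma_{j-1}$ by reading $B'_j$ as the $j$-th block. These pieces form an accepting run, so $a\in V(\nu)$. In the white-box case the algorithm's coins are fresh, so step (ii) is exactly its own transition on the block $B'_j$. Step (i) can be carried out by an adversary who sees $\sigma_{j-1}$. The spliced experiment is thus a play of the game, and $a\in V(\nu)$ with probability at least $2/3$.

For the second claim, let $\pi_j=\E[\mu_{B_j}\mid\sigma_{j-1}]$. The triangle inequality gives
\[
\TV(\nu,\mu)\le\frac1L\sum_jd(B_j,B'_j)+\frac12\Big\|\frac1L\sum_j(\mu_{B_j}-\pi_j)\Big\|_1+\frac1L\sum_j\TV(\pi_j,\mu).
\]
The first term has expectation $\E d(B,B')$.

In the second term, $\pi_j$ is also the conditional mean of $\mu_{B_j}$ given everything drawn before step $j$. For each $u$, the variables $\mu_{B_j}(u)-\pi_j(u)$ are therefore martingale differences. Each has second moment at most $\Var(\mu_B(u))\le\mu(u)/K$. So the second term has expectation at most
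\[
\frac12\sum_u\sqrt{\frac{\mu(u)}{KL}}\le\frac12\sqrt{\frac N{KL}}\le\gamma .
\]

For the third term, fix $j$. For each state $\sigma$ in the support of $\tau_{j-1}$, let
\[
A_\sigma=\{u:\ \E[\mu_B(u)\mid\tau_{j-1}=\sigma]>\mu(u)\}.
\]
These are at most $2^S$ fixed sets. By Hoeffding's lemma, each $\mu_B(A_\sigma)-\mu(A_\sigma)$ is centered and subgaussian with variance proxy $1/(4K)$. The standard bound on a maximum of subgaussian variables gives
\[
\E\TV(\pi_j,\mu)=\E\big[\mu_B(A_{\tau_{j-1}})-\mu(A_{\tau_{j-1}})\big]
\le\E\max_\sigma\big(\mu_B(A_\sigma)-\mu(A_\sigma)\big)
\le\sqrt{\frac{S\ln2}{2K}}\le\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
The function $d(\cdot,G)$ is stable and vanishes on $G$. McDiarmid's inequality gives $\mu^K(G)\le\exp(-2KD_G(\mu)^2)$. Since $K\ge(S+3)/\gamma^2$, the first part follows.

For the second part, apply Lemma~\ref{lem:splice} with $B'$ a point of $G$ nearest to $B$. Then $\E\TV(\nu,\mu)\le4\gamma$, so
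\[
\Pr[\TV(\nu,\mu)>\eta]\le4/30<1/6 .
\]
In the nondeterministic case, $a$ always lies in both $h(G)$ and $V(\nu)$. Any outcome with $\TV(\nu,\mu)\le\eta$ proves the claim.

In the white-box case, $a\in V^\eta(\mu)$ with probability greater than $2/3-1/6=1/2$. Since $h(B')$ is a median of the answer and $B'\in G$, we also have $\Pr[a\ge\min_Gh]\ge1/2$. These two events must intersect. The argument for $a\le\max_Gh$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $S\ge N$, let $\calR$ contain all subsets of $U$ and let $\Dec(\nu)$ be any element of $V(\nu)$. Take $K=\lceil4N/\eta^2\rceil$ and $h(B)=\Dec(\mu_B)$. Both parts hold, the second by~\eqref{eq:learn} and Markov's inequality. Now let $S<N$, and take $K$ and $h$ from Section~\ref{sec:alg}.

\emph{Part 1.} In the nondeterministic case, let $\mathcal G$ consist of the sets $\{B:h(B)=a\}$ for $a$ in the range of $h$. In the white-box case, let it consist of the sets $\{h\ge a\}$ and $\{h\le a\}$ for such $a$. In both cases $|\mathcal G|\le2N^K$. Let $\calR$ be the union of the set systems that Lemma~\ref{lem:linear} gives for the functions $d(\cdot,G)$, $G\in\mathcal G$. Then $|\calR|\le2KN^{2K}$, as required.

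Let $\nu$ be a $\gamma$-approximation of $\mu$ for $\calR$, and let $a=\Dec(\nu)$. By the first part of Lemma~\ref{lem:sets}, every $G\in\mathcal G$ with $\nu^K(G)\ge2^{-S-3}$ satisfies
\[
D_G(\mu)\le D_G(\nu)+\gamma\le2\gamma .
\]
In the nondeterministic case $h$ takes at most $2^S$ values, so this applies to $G=\{h=a\}$. The second part of Lemma~\ref{lem:sets} gives $a\in V^\eta(\mu)$. In the white-box case it applies to $\{h\ge a\}$ and to $\{h\le a\}$, which both have $\nu^K$-measure at least $1/2$. So the interval $V^\eta(\mu)$ contains a number at least $a$ and a number at most $a$. Hence it contains $a$.

\emph{Part 2.} The replay of $B$ has empirical distribution $\mu_B$, so $h(B)\in V(\mu_B)$. In the white-box case this uses the fact that an interval of probability at least $2/3$ contains every median.

In the nondeterministic case, let $G=\{B:h(B)\notin V^\eta(\mu)\}$. If $\mu^K(G)\ge1/8$, the two parts of Lemma~\ref{lem:sets} give a contradiction. In the white-box case, apply the same argument to the set of $B$ for which $h(B)$ exceeds every element of $V^\eta(\mu)$, and to the set for which it is below every element. Each has measure less than $1/8$.
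\end{proof}

\section{Missing Proofs from Section~\ref{sec:est}}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $I=[0,\ell/11]$, which contains $\lambda_0$. Give the polynomials of degree at most $\ell$ the supremum norm on $I$. Markov's inequality for polynomials states that $\|P'\|\le(2\ell^2/|I|)\|P\|=22\ell\|P\|$. So the linear functional $P\mapsto P(0)-P(\lambda_0)$ has norm at most $22\ell\lambda_0\le\gamma$. The dual unit ball of this finite-dimensional space is the convex hull of the point evaluations on $I$ and their negatives. Hence there are finitely many $\lambda_i\in I$ and $b_i$ with $\sum_i|b_i|\le\gamma$ such that
\begin{equation}\label{eq:match}
P(0)-P(\lambda_0)-\sum_{i\ge1}b_iP(\lambda_i)=0\qquad\text{whenever }\deg P\le\ell .
\end{equation}

Expand $c(\lambda)=\sum_{k\ge0}a_k\lambda^k$, where each $a_k$ is a sequence. Multiplying out the exponential gives
\[
\|a_k\|_1=\sum_{i=0}^k\frac1{(k-i)!\,(i+1)!}\le\frac{2^k}{k!}.
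\]
For $\lambda\in I$, the terms of degree above $\ell$ have total norm at most
\[
\sum_{k>\ell}(2e\lambda/k)^k\le\sum_{k>\ell}(2e/11)^k\le2^{-\ell}.
\]
The terms of degree at most $\ell$ cancel by~\eqref{eq:match}. What remains has norm at most $(2+\gamma)2^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
For $\lambda>0$ and $w\ge0$, define a random measure $\Xi(\lambda,w)$ as follows. Draw $\Poi(w/\lambda)$ independent points from $\mu$ and place an atom of mass $\lambda$ at each. Set $\Xi(0,w)=w\mu$. In both cases the expected total mass is $w$.

When $\lambda>0$, a Poisson sample from $\Xi(\lambda,w)$ is obtained by letting each atom produce $\Poi(\lambda)$ copies of its point. Let $Y_{u,j}$ count the atoms at $u$ that produce exactly $j\ge1$ copies. By Poisson splitting, the $Y_{u,j}$ are independent Poisson variables with means $w\mu(u)c_j(\lambda)$. The sample has $\sum_jjY_{u,j}$ copies of $u$. This description of the sample is also correct for $\lambda=0$, since $c(0)=(1,0,0,\dots)$. For a sum of independent measures of this kind, the means add.

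Apply Lemma~\ref{lem:moments} with $\ell=\lceil\log_2(3M/\gamma)\rceil$ and $\lambda_0=M/K\le\gamma/(22\ell)$. With all summands independent, set
\[
\omega_0=M\mu+\sum_{i:\,b_i<0}\Xi(\lambda_i,M|b_i|),\qquad
\omega_1=\Xi(\lambda_0,M)+\sum_{i:\,b_i>0}\Xi(\lambda_i,Mb_i).
\]
The two arrays of means of $(Y_{u,j})$ differ in $\ell_1$ norm by at most $3M2^{-\ell}\le\gamma$. We have $\TV(\Poi(x),\Poi(y))\le|x-y|$, and total variation is subadditive over independent coordinates. So the laws of the two samples are within $\gamma$.

Each sum over $i$ has expected mass at most $\gamma M$, which gives the bound for $\omega_0$. For $\omega_1$, take an infinite sequence of independent draws from $\mu$. Build $\Xi(\lambda_0,M)$ from its first $Z\sim\Poi(K)$ entries, and let $B$ be its first $K$ entries. Then $\|\Xi(\lambda_0,M)/M-\mu_B\|_1=|Z-K|/K$. This has expectation at most $K^{-1/2}\le\gamma$.
\end{proof}

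\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
\emph{Part 1.} Let $\gamma=\eta/12$. Take the median of independent runs of the given estimator and clip it to $[0,1]$. This gives an estimator with $Q'=O(Q\log(1/\gamma))$ samples and expected absolute error at most $\eps+\gamma$ on every distribution. Let $M=\max(4Q',8/\gamma)=O(Q/\eta)$. For large $C$, our $K$ satisfies the hypothesis of Lemma~\ref{lem:perturb}.

For a measure $\omega$, let $\Psi(\omega)\in[0,1]$ be the expected output of the following procedure. Draw a Poisson sample from $\omega$. If it has at least $Q'$ items, shuffle it and run the estimator on the first $Q'$. Otherwise output $0$. We claim that for every distribution $\nu$,
\begin{equation}\label{eq:psi}
|\Psi(\omega)-f(\nu)|\le\eps+2\gamma+2\|\omega/M-\nu\|_1 .
\end{equation}
This is trivial if $\|\omega/M-\nu\|_1>1/2$. Otherwise the total mass $w$ of $\omega$ is at least $M/2\ge2Q'$. By Chebyshev's inequality, the sample is too small with probability at most $4/w\le\gamma$. Given its size, the shuffled sample consists of independent draws from $\omega/w$. Thus $|\Psi(\omega)-f(\omega/w)|\le\eps+2\gamma$. Finally,
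\[
\TV(\omega/w,\nu)\le\tfrac12|1-w/M|+\tfrac12\|\omega/M-\nu\|_1\le\|\omega/M-\nu\|_1,
\]
which proves~\eqref{eq:psi}.

Take $\omega_0,\omega_1,B$ from Lemma~\ref{lem:perturb}. Apply~\eqref{eq:psi} to $(\omega_0,\mu)$ and to $(\omega_1,\mu_B)$, and take expectations:
\[
|\E\Psi(\omega_0)-f(\mu)|\le\eps+4\gamma,\qquad|\E\Psi(\omega_1)-\E f(\mu_B)|\le\eps+6\gamma .
\]
The procedure sees only the Poisson sample, so $|\E\Psi(\omega_0)-\E\Psi(\omega_1)|\le\gamma$. Hence $|\E f(\mu_B)-f(\mu)|\le2\eps+11\gamma$. Since $B\mapsto f(\mu_B)$ is stable, the Efron--Stein inequality bounds its standard deviation by $K^{-1/2}\le\gamma$. This proves the first part.

\emph{Part 2.} Use the first part with $\eta/3$. Let $\varphi(B)=f(\mu_B)$ and $\Phi(\mu)=\E_{B\sim\mu^K}\varphi(B)$, so that $|\Phi-f|\le2\eps+\eta/3$ everywhere. Apply Lemma~\ref{lem:by} to $\calR_\varphi$. With probability $1-\delta$, the reservoir distribution $\nu$ is at all times an $(\eta/3)$-approximation of the stream distribution $\mu$. Then Lemma~\ref{lem:linear} gives
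\[
|f(\nu)-f(\mu)|\le2(2\eps+\eta/3)+|\Phi(\nu)-\Phi(\mu)|\le4\eps+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Let $V(\mu)=[f(\mu)-\eps,f(\mu)+\eps]$. Every element of $V^\eta(\mu)$ is within $\eps+\eta$ of $f(\mu)$. Each of the four kinds of algorithm is white-box robust or gives a nondeterministic algorithm with at most $2X_f(\eps)$ bits. The second part of Theorem~\ref{thm:structure} therefore gives the first inequality.

For the second inequality, let $Q=Q_f(\eps)$ and define $\varphi$ and $\Phi$ as in the previous proof. There is $K=O(\eta^{-2}Q\log m)$ with $|\Phi-f|\le2\eps+\eta/2$ everywhere. This follows from Theorem~\ref{thm:plugin} if $Q\le N$, and from~\eqref{eq:learn} if $Q>N$. Run Algorithm~\ref{alg:mr} on $\calR_\varphi$ with $\gamma=\eta/2$, and answer $\Phi(\nu)$, where $\nu$ is the distribution it represents. By Lemmas~\ref{lem:mr} and~\ref{lem:linear}, the error is at most $2\eps+\eta$. The summary holds $O(\eta^{-2}K\log N\log^3m)$ items of $O(\log N)$ bits each. It is deterministic, mergeable and uses one pass, so it bounds all four costs.
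\end{proof}

\section{Missing Proofs from Section~\ref{sec:apps}}
\begin{proof}[Proof of Theorem~\ref{thm:csp}]
Let $g=r-\rho$. Fix an instance of value at most $\rho+g/2$ on $n_0$ variables, and take $T=\lfloor n/n_0\rfloor$ copies of it on disjoint variables. Let $U$ be the set of constraints that occur, so $N=O(n)$. Let $\mu$ be the empirical distribution of the union of the copies.

For a distribution $\nu$ on $U$, let $\val(\nu)$ be the largest mass satisfied by one assignment. This is a Lipschitz statistic, and $\val(\mu)\le\rho+g/2$. Apply the second part of Theorem~\ref{thm:structure} to $V(\nu)=[r\val(\nu),\val(\nu)]$, with $\eta=g/4$ and $m=\lceil CN/\eta^2\rceil=O(n)$. We obtain $K=O(S)$ in the white-box case, or $K=O(pS)$ in the $p$-pass case, such that with probability at least $3/4$ over $B\sim\mu^K$,
\[
r\val(\mu_B)\le h(B)\le\rho+3g/4 .
\]

On the other hand, one assignment satisfies the first sampled constraint of every copy. Each entry of $B$ lies in a previously sampled copy with probability at most $K/T$. Hence $\E[1-\val(\mu_B)]\le K/T$, and $\val(\mu_B)\ge1-2K/T$ with probability at least $1/2$. Some $B$ has both properties. Thus $r-2K/T\le\rho+3g/4$, which gives $K\ge gT/8=\Omega(n)$.
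\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Let $n$ be a large prime and $U=\mathbb F_n^2$. The answers are the elements $q\in\mathbb F_n$, and we put $P_q(x,y)=x+qy$. Call a distribution \emph{flat} if all its masses are at most $4/n^2$. If $\mu$ is within $1/10$ of a flat distribution, let $V(\mu)$ contain those $q$ for which the image $P_q\mu$ is within $1/5$ of uniform. Otherwise let every answer be valid.

Two distinct points collide under $P_q$ for at most one $q$. So a flat $\mu'$ and a uniformly random $q$ satisfy $\E_q\|P_q\mu'\|_2^2\le1/n+4/n^2$. By Cauchy--Schwarz, $P_q\mu'$ has expected distance at most $n^{-1/2}$ from uniform. For large $n$, a fresh random $q$ is therefore valid for any $\mu$ with probability at least $2/3$. This is a white-box robust algorithm with one state.

Now take a nondeterministic algorithm for $V^{1/20}$ with $S<N$ bits. Apply Section~\ref{sec:alg} to this problem with $\eta=1/20$, so that $K=O(S)$. Suppose for contradiction that $5K/n\le\gamma$. Let $\mu_0$ be uniform on $U$, let $q$ be a most likely value of $h(B)$ for $B\sim\mu_0^K$, and let $G=\{h=q\}$. By Lemma~\ref{lem:sets}, $D_G(\mu_0)\le\gamma$.

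Choose a uniformly random set $A\subseteq\mathbb F_n$ of size $\lceil n/4\rceil$. Let $\mu_A$ be uniform on $P_q^{-1}(A)$; it is flat. Draw $K$ points from $\mu_0$ or from $\mu_A$. Going through them in order, redraw each point until its image under $P_q$ differs from those of the earlier points. This changes an expected fraction of at most $K/n$ of the points in the first case, and $4K/n$ in the second. After averaging over $A$, the two resulting sequences have the same law. Hence $\E_AD_G(\mu_A)\le\gamma+5K/n\le2\gamma$.

Fix $A$ with $D_G(\mu_A)\le2\gamma$. By Lemma~\ref{lem:sets}, $q\in V(\nu)$ for some $\nu$ within $1/20+1/20$ of $\mu_A$. Then $P_q\nu$ is within $1/5$ of uniform, so $P_q\mu_A$ is within $3/10$ of uniform. This is impossible, since $P_q\mu_A$ is supported on $\lceil n/4\rceil$ points. Therefore $K>\gamma n/5$ and $S=\Omega(\sqrt N)$.
\end{proof}

\end{document}
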